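# Efficient and Minimax Estimation of Functions of Missing Data under No Self-Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The no self-censoring model identifies the full data law when $k$ variables are missing in arbitrary patterns and not at random. Existing estimators with guarantees in this model rely on parametric specifications of at least part of the missingness mechanism.

We determine what can be achieved without such specifications. Suppose the mechanism has Hölder smoothness $\alpha>0$, and the density of the complete cases has smoothness $\beta\ge0$. We construct root-$N$ consistent, semiparametric efficient estimators whenever $\alpha+\beta>(k-1)/2$ and $\alpha>(k-2)/4$. If either inequality is strictly reversed, no estimator attains the root-$N$ rate uniformly. The second condition has no counterpart for a single outcome missing at random, and it applies even if the law of the complete cases is known.

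Below the threshold, for $k\ge3$, we find the exact minimax exponent when $\beta\ge\alpha$, and when the data law has no smoothness at all.

## 1 Introduction

When several variables in a study are incompletely recorded, whether one is seen often depends on others that are themselves missing. The no self-censoring model of Shpitser [17] and Sadinle and Reiter [16] permits this. It only excludes direct dependence between a variable and its own missingness indicator. Its submodels include every missing data DAG model with an identified full law [12].

The main result of [17] is that inverse probability weighting (IPW), with weights fitted by pseudo-likelihood, is consistent in this model if a parametric family contains the true mechanism. The estimators of Malinsky, Shpitser and Tchetgen Tchetgen [10] are asymptotically normal and partly robust, but still need a correct parametric odds ratio. Neither result says how well one can do when the mechanism is an unknown function.

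In this paper we replace the parametric assumption by smoothness, strengthen consistency to efficiency, and show that our smoothness conditions cannot be relaxed beyond their boundary. The difficulty specific to this model is that the weight of a complete case is built from products of unknown functions of overlapping sets of variables. Errors in two or three of these functions can reinforce each other, and knowledge of the complete cases does not prevent this.

Section 2 fixes notation and reviews earlier work. Section 3 defines the model and states the main theorem. Sections 4 and 5 construct estimators for $\beta\le\alpha$ and $\beta\ge\alpha$, respectively. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Notation, and Prior Work on No Self-Censoring

Let $\mathbf L=(L_1,\dots,L_k)\in[0,1]^k$, and let $R_i=1$ if $L_i$ is observed and $R_i=0$ otherwise. The model assumes
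$$R_i\perp\!\!\!\perp L_i\mid \mathbf R\setminus\{R_i\},\ \mathbf L\setminus\{L_i\}\qquad(i=1,\dots,k).\tag{1}$$

We index a pattern by its set $S=\{i:R_i=0\}$ of missing coordinates, and write $l_{-S}$ for the remaining coordinates. Let $p_S(l)$ be the joint density of pattern $S$ and $\mathbf L=l$. The observed data law $P$ has densities $q_S(l_{-S})=\int p_S\,dl_S$. We see $N$ independent rows from $P$, with empirical measure $P_N$.

For a measure $Q$ on observed rows, $Q_S$ denotes its part on pattern $S$. A function $\phi$ of an observed row is a collection $(\phi_S(l_{-S}))_S$, and $Q\phi=\sum_S\int\phi_S\,dQ_S$. The target is $\psi=E[b(\mathbf L)]$ for a known $b$ with $|b|\le1$.

Nonparametric identification under (1) is established in [16, 10], and [13] develops an imputation algorithm from it. The closest work to ours is [10]. It studies the efficiency bound, proposes an augmented IPW estimator with parametric components, and remarks that an estimator based on its efficient influence function appears not to be doubly robust. We know of no earlier minimax results for this model.

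Much more is known for one outcome missing at random (MAR) given $d$ covariates. There the root-$N$ threshold is reached when the smoothness orders of the propensity and the regression sum to $d/2$ [14, 15, 9]. A rough covariate density is known to slow estimation in related problems [5]. The MAR results rest on a bias that is a product of a propensity error and a regression error. Under (1) the bias also contains products of errors in different parts of the mechanism, so those results do not apply.

## 3 The Smooth No Self-Censoring Model

We start with the log-linear form of the model, due to [16, 17].

**Lemma 1** *Positive densities $p_S$ satisfy (1) if and only if $p_S=\prod_{T\subseteq S}w_T(l_{-T})$ for positive functions $w_T$. These are determined by the observed law through*
$$w_T=q_T/Z_T,\qquad Z_\emptyset=1,\qquad Z_T=\int\prod_{U\subsetneq T}w_U\,dl_T .\tag{2}$$

*Proof:* Condition (1) says that $p_S/p_{S\setminus i}$ is free of $l_i$ for $i\in S$. The product form implies this. Conversely, set $\log w_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\log p_U$. Pairing $U$ with $U\setminus i$ shows that $w_T$ is free of $l_i$ for each $i\in T$, and Möbius inversion gives the product form. Integrating $p_T$ over $l_T$ gives (2). □

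Write $f=w_\emptyset$ for the complete case density, and $W_S=\prod_{\emptyset\ne T\subseteq S}w_T$, with $W_\emptyset=1$. Then $1/p(\mathbf R=\mathbf 1\mid\mathbf L)=\sum_SW_S$. Let $W_S^{(T)}$ denote $W_S$ with the factor $w_T$ removed.

For any collection $q$ of functions bounded away from zero and infinity, (2) defines functions $w_T$ and $p_S$, and a functional $\Psi(q)=\sum_S\int b\,p_S$. At the true law, $\Psi(q)=\psi$. Since $\Psi$ is composed of products, integrals and reciprocals, it is infinitely differentiable in the supremum norm. Define $\phi$ by
$$\sum_{S\supseteq T}\int p_S\,(b-\phi_S)\,dl_T=0\qquad\text{for every }T.\tag{3}$$
The coefficient of $\phi_T$ is $-q_T$, so (3) can be solved in decreasing order of $|T|$. On sets of $q$ with fixed positive upper and lower bounds, the solution is bounded and Lipschitz in $q$ in the supremum norm.

**Lemma 2** *We have $\Psi(q)=\sum_S\int\phi_Sq_S$ and $D\Psi(q)[e]=\sum_S\int\phi_Se_S$. Hence $\phi-\psi$ is the efficient influence function under (1).*

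*Proof:* The first identity is the integral of (3) with $T=\emptyset$. Differentiating in direction $e$ gives $\dot p_S=p_S\sum_{T\subseteq S}\dot w_T/w_T$, so $\sum_S\int\dot p_S(b-\phi_S)=0$ by (3). Since $\int\dot p_S\,dl_S=e_S$, the second identity follows. By (2), every small bounded perturbation of $q$ that preserves total mass is an observed law of the model. The tangent space therefore contains all mean zero functions. □

We include this derivation because the odds ratio used in [10] (equation (4) of the December 2020 arXiv version) corresponds to constant $w_T$ for $|T|\ge2$, whereas we allow all $w_T$ to vary.

Fix $\Lambda\ge2^{k+2}$. Let $\mathcal P(\alpha,\beta)$ be the set of laws satisfying (1) such that:

- $f$ and all $w_T$ take values in $[1/\Lambda,\Lambda]$;
- $f$ has Hölder norm of order $\beta$ at most $\Lambda$;
- each $w_T$ with $T\ne\emptyset$ has Hölder norm of order $\alpha$ at most $\Lambda$.

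Order zero imposes only measurability and boundedness. If $0<\beta<\alpha$, we also take $b$ to have Hölder norm of order $\beta$ at most $\Lambda$. Some restriction on the support is needed once the mechanism is nonparametric, since (1) is vacuous if $L_1=\dots=L_k$.

Define the minimax risk and an exponent by
$$\mathcal R_N=\inf_{\hat\psi}\sup_{\mathcal P(\alpha,\beta)}\{E(\hat\psi-\psi)^2\}^{1/2},\qquad \kappa=\min(\kappa_1,\kappa_2,\kappa_3),$$
$$\kappa_1=\frac{2(\alpha+\beta)}{k-1+2(\alpha+\beta)},\qquad \kappa_2=\frac{4\alpha}{k-2+4\alpha},\qquad \kappa_3=\frac{9\alpha}{2k-3+6\alpha}.$$
For $k\ge3$ we have $(2k-3)/12\le(k-2)/4$, and therefore
$$\kappa>\tfrac12\iff \alpha+\beta>\tfrac{k-1}2\ \text{ and }\ \alpha>\tfrac{k-2}4 .$$
Throughout, $N$ is sufficiently large. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $k,\alpha,\beta,\Lambda$ and the number $\eta$ below.

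**Theorem 1** *Let $k\ge3$, $\alpha>0$ and $\beta\ge0$.*

*(a) If $\kappa>1/2$, there is an estimator with root mean squared error $O(N^{-1/2})$ uniformly over $\mathcal P(\alpha,\beta)$ that is efficient at every law in this class:*
$$\sqrt N(\hat\psi-\psi)=\sqrt N(P_N-P)\phi+o_P(1).$$

*(b) For $\psi=E[L_1]$, we have $\mathcal R_N\gtrsim N^{-\kappa}$. In particular, the root-$N$ rate is unattainable if $\kappa<1/2$.*

*(c) If $\kappa\le1/2$ and $\beta\ge\alpha$, then $\mathcal R_N\lesssim N^{-\kappa}(\log N)^C$.*

*(d) If $\kappa\le1/2$ and $\beta<\alpha$, then $\mathcal R_N\lesssim N^{-(\alpha+\beta)/(k-1)+\eta}$ for every $\eta>0$. If $\beta=0$ and $\psi=E[L_1]$, then also $\mathcal R_N\gtrsim N^{-\alpha/(k-1)-\eta}$ for every $\eta>0$.*

Each of the three exponents can be the smallest. For example, if $k=3$, $\beta\ge1$ and $\alpha<1/4$, the minimax exponent is $\kappa_3=3\alpha/(1+2\alpha)$.

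## 4 Estimation by Weighting

In this section $\beta\le\alpha$. Like the estimator of [17], ours reweights the complete cases and never estimates their density. We fit the weights by calibration [3, 2], one pattern at a time. We then remove the bias of fitting by a higher order split sample jackknife [4, 6].

Fix $\eta\in(0,1/3)$, and put
$$M=\lfloor N^{(1-3\eta)/(k-1)}\rfloor,\qquad K=M^{k-1},\qquad \varepsilon=N^{-\eta},\qquad m=\lceil k/\eta\rceil .$$
For $S\neq\emptyset$, divide the range of $l_{-S}$ into cubic cells $c$ of side $1/M$. Their volumes satisfy $|c|\ge1/K$. Let $\mathcal V_S$ consist of the functions that are polynomials of degree at most $\lfloor\alpha\rfloor$ on each cell. If all coordinates are missing, there is one cell of volume one, and $\mathcal V_S$ consists of constants. Rescaling a fixed orthonormal polynomial basis gives a vector $v_c$, supported on $c$, with $|v_c|\lesssim1$ and $|c|^{-1}\int v_cv_c^\top=I$.

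Given a measure $Q$, define $w_S^Q\in\mathcal V_S$ in increasing order of $|S|$ by
$$\int v\,W_S^Q\,dQ_\emptyset=\int v\,dQ_S\qquad(v\in\mathcal V_S),\tag{4}$$
where $W_S^Q$ is the product of the fitted factors. On each cell this is a linear system of fixed size, with matrix
$$G_{S,c}(Q)=|c|^{-1}\int v_cv_c^\top\,W_S^{Q,(S)}\,dQ_\emptyset .$$
Set $\psi_M(Q)=\sum_S\int b\,W_S^Q\,dQ_\emptyset$.

For a sample of $n$ rows, let $A_n=\psi_M(P_n)$ if all matrices are invertible and all fitted factors are nonnegative, and let $A_n=0$ otherwise. Taking $v=1$ in (4) shows that $|A_n|\le1$. After discarding a bounded number of rows, assume that $m!$ divides $N$. Split the data into $j$ equal blocks, and let $\bar A^{(j)}$ be the average of $A_{N/j}$ over the blocks. Our estimator is
$$\hat\psi=\sum_{j=1}^m(-1)^{j-1}\binom mj\bar A^{(j)}.\tag{5}$$
It is a weighted sum of $b(\mathbf L)$ over complete cases, with weights that do not depend on $b$.

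For the analysis only, define $\phi^Q_T\in\mathcal V_T$ in decreasing order of $|T|\geq 1$ by
$$\sum_{S\supseteq T}\int v\,W_S^{Q,(T)}(b-\phi_S^Q)\,dQ_\emptyset=0\qquad(v\in\mathcal V_T),\tag{6}$$
and put $\phi^Q_\emptyset=b+\sum_{S\ne\emptyset}W^Q_S(b-\phi^Q_S)$. The matrices of these systems are again $G_{T,c}(Q)$. By (4), for $Q'$ near $Q$,
$$\psi_M(Q')=\int\Big\{b+\sum_{S\ne\emptyset}W_S^{Q'}(b-\phi^Q_S)\Big\}dQ'_\emptyset+\sum_{S\ne\emptyset}\int\phi_S^Q\,dQ'_S .$$
By (6), the derivative through $W^{Q'}$ vanishes at $Q'=Q$. Hence, wherever the matrices are invertible,
$$\psi_M(Q)=Q\phi^Q,\qquad D\psi_M(Q)[\mu]=\mu\phi^Q .\tag{7}$$

**Lemma 3** *Let $\alpha>0$. The functions $w^P_S$, $1/w_S^P$, $\phi^P_S$ and the matrices $G_{S,c}(P)^{-1}$ are uniformly bounded, and $|\psi_M(P)-\psi|\lesssim M^{-\alpha-\beta}$. For each fixed law, $\|\phi^P-\phi\|_2\to0$.*

*Proof:* We show $\|w^P_S-w_S\|_\infty\lesssim M^{-\alpha}$ by induction on $|S|$. The hypothesis for smaller sets implies that $fW_S^{P,(S)}$ is bounded above and below, so $G_{S,c}(P)$ has a bounded inverse. Choose $t\in\mathcal V_S$ with $\|t-w_S\|_\infty\lesssim M^{-\alpha}$. By (4), $G_{S,c}(P)$ maps the coefficients of $w_S^P-t$ to
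$$|c|^{-1}\int v_c\,\big(W_S-tW_S^{P,(S)}\big)f=O(M^{-\alpha}).$$
This completes the induction. Boundedness of $\phi^P$ now follows from (6).

Let $t_S$ be the $L_2$ projection of $\phi_S$ onto $\mathcal V_S$. By (4), $\int f(W_S^P-W_S)t_S=0$, so
$$\psi_M(P)-\psi=\sum_{S\ne\emptyset}\int f(W^P_S-W_S)(b-\phi_S)+\sum_{S\ne\emptyset}\int f(W^P_S-W_S)(\phi_S-t_S).$$
Expand the first sum in the differences $w^P_T-w_T$. Its linear part vanishes by (3), leaving $O(M^{-2\alpha})$. Equation (3) also shows that $\phi_S$ has bounded Hölder norm of order $\beta$. The second sum is therefore $O(M^{-\alpha-\beta})$.

Finally, dividing (3) by $w_T$ shows that the true $w$ and $\phi$ satisfy the equations (6) at $P$. Subtract these from the equations for $w^P$ and $\phi^P$, and apply Bessel's inequality on each cell. For $T\neq\emptyset$ this gives
$$\|\phi_T^P-t_T\|_2\lesssim M^{-\alpha}+\|\phi_T-t_T\|_2+\sum_{S\supsetneq T}\|\phi^P_S-\phi_S\|_2 .$$
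Since $\|\phi_T-t_T\|_2\to0$, downward induction proves convergence for $T\ne\emptyset$. The formula for $\phi^P_\emptyset$ gives the remaining case. □

Let $\mathcal G$ be the set of probability measures $Q$ such that $|Qg-Pg|\le\varepsilon|c|$ for every $T\ne\emptyset$, every cell $c$ of $l_{-T}$, and every entry $g$ of
$$1_T\,v_c,\qquad 1_\emptyset1_c,\qquad 1_\emptyset\, v_cv_c^\top W_T^{P,(T)},\qquad 1_\emptyset\, v_c\sum_{S\supseteq T}W_S^{P,(T)}(b-\phi^P_S).$$
Here $1_T$ indicates pattern $T$. The set $\mathcal G$ is convex. There are $O(K)$ functions $g$, each bounded and with $Pg^2\lesssim|c|$. Bernstein's inequality gives, for $N/m\le n\le N$,
$$\Pr(P_n\notin\mathcal G)\lesssim K\exp(-N^\eta/C).\tag{8}$$

The next lemma shows that the fit remains stable when the sampling error is magnified by a power of $N$.

**Lemma 4** *There is a constant $c_0>0$ with the following property. Let $Q\in\mathcal G$, $\rho\ge1$ and $\rho^k\varepsilon\le c_0$. For complex $|z|\le\rho$, put $Q_z=P+z(Q-P)$. Then all $G_{S,c}(Q_z)$ have bounded inverses, and*
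$$\|w_S^{Q_z}-w^P_S\|_\infty\lesssim\rho^{|S|}\varepsilon,\qquad|\psi_M(Q_z)|\lesssim\rho,\qquad\|\phi^Q-\phi^P\|_\infty\lesssim\varepsilon .$$

*Proof:* The total variation of $Q_z$ on the complete cases with $l_{-S}\in c$ is $O(\rho|c|)$. Suppose the first bound holds for proper subsets of $S$. We have
$$G_{S,c}(Q_z)-G_{S,c}(P)=\frac1{|c|}\int v_cv_c^\top\big(W_S^{Q_z,(S)}-W_S^{P,(S)}\big)\,d(Q_z)_\emptyset+\frac z{|c|}\int v_cv_c^\top W_S^{P,(S)}\,d(Q-P)_\emptyset .$$
This is $O(\rho\cdot\rho^{|S|-1}\varepsilon+\rho\varepsilon)$. For small $c_0$, the inverse therefore stays bounded. The right side of (4) with $v=v_c$, divided by $|c|$, changes by $O(\rho\varepsilon)$. The first bound follows by induction, and it implies the second.

For the third, take $z=\rho=1$ and use downward induction. Evaluate the left side of (6) at $v=v_c$, with $\phi_T^P$ in place of $\phi^Q_T$. Replacing all remaining fitted functions by their versions at $P$ changes it by $O(\varepsilon|c|)$. The resulting integrand has $P$-integral zero, so its $Q$-integral is $O(\varepsilon|c|)$ by the definition of $\mathcal G$. Multiplying by $|c|^{-1}G_{T,c}(Q)^{-1}$ bounds $\phi_T^Q-\phi_T^P$. The bound for $T=\emptyset$ follows from its formula. □

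**Lemma 5** *The estimator (5) satisfies $E(\hat\psi-P_N\phi^P)^2\lesssim N^{-1-2\eta}$.*

*Proof:* We first treat the mean. The functional $\psi_M$ is a rational function of finitely many moments. Thus the $r$th Taylor coefficient $a_r(Q)$ of $z\mapsto\psi_M(Q_z)$ at zero is a homogeneous polynomial of degree $r$ in moments of $Q-P$.

Take $\rho=(c_0/\varepsilon)^{1/k}$. For $Q\in\mathcal G$, Lemma 4 and Cauchy's estimate give $|a_r(Q)|\lesssim\rho^{1-r}$. Consequently
$$\Big|\psi_M(Q)-\sum_{r=0}^ma_r(Q)\Big|\lesssim\rho^{-m}\lesssim N^{-1}.$$
For an arbitrary probability measure $Q$, the measure $P+(Q-P)/(CN)$ lies in $\mathcal G$. Homogeneity then gives $|a_r(Q)|\lesssim N^r$ for $1\le r\le m$. Since $A_n=\psi_M(P_n)$ when $P_n\in\mathcal G$, (8) yields
$$EA_n=\psi_M(P)+\sum_{r=1}^mEa_r(P_n)+O(N^{-1}).$$

Write $a_r(P_n)$ as $n^{-r}$ times a sum over $r$-tuples of rows, and group the tuples by which indices coincide. A tuple in which some index appears only once contributes zero in expectation. Hence $Ea_r(P_n)$ is a polynomial in $1/n$ of degree at most $r-1$, with no constant term and with coefficients free of $n$. Now
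$$\sum_{j=1}^m(-1)^{j-1}\binom mj j^r=\begin{cases}1,&r=0,\\0,&1\le r<m.\end{cases}$$
It follows that $E\hat\psi=\psi_M(P)+O(N^{-1})=P\phi^P+O(N^{-1})$.

For the variance, replace one row by an independent copy. If both empirical measures lie in $\mathcal G$, so does the segment between them. By (7) and Lemma 4, $A_n-P_n\phi^P$ then changes by $O(\varepsilon/n)$. Otherwise it changes by $O(1)$. The Efron–Stein inequality and (8) give $\mathrm{Var}(A_n-P_n\phi^P)\lesssim\varepsilon^2/N$. Finally, $\hat\psi-P_N\phi^P$ is a fixed linear combination of such differences. □

Lemmas 3 and 5 give root mean squared error $O(N^{-1/2}+M^{-\alpha-\beta})$. Taking $\eta$ small proves the upper bound in Theorem 1(d). If $\alpha+\beta>(k-1)/2$, a small $\eta$ makes the bias $o(N^{-1/2})$. Also $(P_N-P)(\phi^P-\phi)=o_P(N^{-1/2})$ by Lemma 3. This proves Theorem 1(a) for $\beta\le\alpha$.

Consistency alone requires no smoothness.

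**Corollary 1** *With piecewise constant weights, (5) is consistent at every law in $\mathcal P(0,0)$.*

*Proof:* On a cell, $w^P_S=\int_cfW_S\big/\int_cfW_S^{P,(S)}$. By induction and $L_2$ convergence of cell averages, these functions are bounded above and below and converge to $w_S$ in $L_2$. Hence $\psi_M(P)\to\psi$. The boundedness statements of Lemma 3 also follow, and they are all that Lemmas 4 and 5 use. □

## 5 Estimation by Expansion

Now let $\beta\ge\alpha>0$. Calibration needs observations in every cell, so it cannot resolve scales finer than $N^{-1/(k-1)}$. To reach finer scales we estimate the Taylor expansion of $\Psi$ term by term. This strategy comes from the estimation of integral functionals [1, 7], and hyperbolic truncation of the terms appears in [14]. What we need in addition is a bound on how the arguments of each term overlap.

Consider integration variables in $[0,1]$, each labeled by one of the $k$ coordinates. A *list of type $T$* is a set containing exactly one variable for each label outside $T$, and no others. Call a list *full* if its type is $\emptyset$. Put $s_\emptyset=\beta$, and $s_T=\alpha$ otherwise. Then $q_T$ has bounded Hölder norm of order $s_T$.

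**Lemma 6** *Let $e_i$ be a direction supported on pattern $T_i$. Then $D^r\Psi(q)[e_1,\dots,e_r]$ is a sum of boundedly many integrals*
$$\int H(y)\prod_{i=1}^re_i(y_{I_i})\,dy,\tag{9}$$
*where the $I_i$ are pairwise distinct lists of types $T_i$. The functions $H$ are bounded in terms of $k$, $r$ and the upper and lower bounds on $q$.*

*Proof:* Consider integrals of $b$ times a product of factors $g(y_I)Z_T(y_I)^{-a}$. Here each $I$ has type $T$, the lists of different factors are distinct, $a\geq1$, and $g$ is either $q_T$ or a direction. By (2), $\Psi$ is a sum of such integrals. We show that differentiation preserves this form.

A derivative either replaces some $q_T$ by the new direction, or acts on some $Z_T^{-a}$. In the second case it produces $-aZ_T^{-a-1}$ times the derivative of $\int\prod_{U\subsetneq T}q_UZ_U^{-1}\,dl_T$. Use fresh variables for $l_T$. The new lists have different types, and each contains a fresh variable with a label in $T\setminus U$. All lists thus remain distinct. The derivative now acts on a factor of strictly smaller type. Since $Z_\emptyset=1$, this process terminates. Collecting everything except the directions into $H$ gives (9). □

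**Lemma 7** *Let $k\geq3$, and let $I_1,\dots,I_u$ be distinct lists of types $T_1,\dots,T_u$, with $u\ge2$. Then*
$$E_u:=\sum_{i\le u}|I_i|-\Big|\bigcup_{i\le u}I_i\Big|\ \le\ \Big(\frac u\kappa-2\Big)\sum_{i\le u}s_{T_i}.$$

*Proof:* Put $x_u=u/\kappa-2$. The definition of $\kappa$ gives
$$(\alpha+\beta)x_2\ge k-1,\qquad2\alpha x_2\ge k-2,\qquad3\alpha x_3\ge2k-3 .$$
In any ordering, $E_u$ is the sum over lists of the number of variables shared with earlier lists. Two distinct lists share at most $k-1$ variables, and at most $k-2$ if neither is full. This settles $u=2$.

Let $u\ge3$ and $\lambda=x_u/u$. Since $x_u/u$ increases with $u$,
$$\alpha\lambda\ge\frac{2k-3}9\ge\frac{k-1}6,\qquad(\alpha+\beta)\lambda\ge\frac{k-1}2,\qquad\beta\lambda\ge\frac{k-1}4 .$$
Let $a$ be the number of full lists. If $a=0$, then
$$E_u\le(u-1)(k-1)-1\le u^2(2k-3)/9\le x_u\,u\alpha .$$
The middle inequality is an equality at $u=3$, and its right side grows at least as fast as its left side for $u\ge3$.

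If $a\ge1$, put the full lists first. Three distinct full lists use at least $k+2$ variables, because $k+1$ variables support at most two full lists. Hence $E_u\le(u-1)(k-1)+(a-3)_+$. On the other hand, $s_{T_1}+s_{T_2}\ge\alpha+\beta$, so
$$x_u\sum_is_{T_i}\ge u(k-1)\Big\{\frac12+\frac{u-2}6+\frac{(a-2)_+}{12}\Big\}\ge(k-1)\frac{u(u+1)}6+\frac{a(a-2)_+}6 .$$
The claim follows from $u(u+1)/6\ge u-1$ and $a(a-2)/6\ge a-3$. □

We now define the estimator. Let $\Pi_j$ be the $L_2$ projection onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on the grid of side $2^{-j}$. It acts on measures through its kernel. Choose $j_0$ with $2^{j_0}\asymp N^{1/(4\beta+4k)}$, and now put $m=\lceil4(\beta+k)/\alpha\rceil$. Write $\Delta_{j_0}=\Pi_{j_0}$, and $\Delta_j=\Pi_j-\Pi_{j-1}$ for $j>j_0$.

Obtain $\hat q$ by applying $\Pi_{j_0}$, pattern by pattern, to the empirical measure of the first $\lceil\sqrt N\rceil$ rows. Let $\hat\phi$ solve (3) at $\hat q$. Let $P'$ be the empirical measure of the remaining rows, and split these rows into $m$ nearly equal folds with empirical measures $P^{(i)}$. Set
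$$\tilde\psi=P'\hat\phi+\sum_{r=2}^m\frac1{r!}\sum_{T_1,\dots,T_r}\ \sum_{j_1,\dots,j_r}D^r\Psi(\hat q)\Big[\Delta_{j_1}\big(P^{(1)}_{T_1}-\hat q_{T_1}\big),\dots,\Delta_{j_r}\big(P^{(r)}_{T_r}-\hat q_{T_r}\big)\Big].\tag{10}$$
The innermost sum is over levels $j_i\ge j_0$ satisfying
$$\sum_is_{T_i}j_i\le\kappa\log_2N .\tag{11}$$
We clip the result to $[-2,2]$, and return zero if $\inf\hat q\le0$.

**Lemma 8** *Outside an event that depends only on the first $\lceil\sqrt N\rceil$ rows and has probability smaller than any power of $N^{-1}$,*
$$E\big[\{\tilde\psi-\psi-(P'-P)\phi\}^2\mid\hat q\big]^{1/2}\lesssim(\log N)^m\big(N^{-\kappa}+N^{-1/2}2^{-j_0\alpha}\big).$$

*Proof:* By Bernstein's inequality, $\|\hat q-\Pi_{j_0}q\|_\infty\le2^{-j_0\beta}$ outside an event of probability $O(2^{j_0k}\exp(-2^{j_0k}/C))$. Condition on such a $\hat q$, and put $e=q-\hat q$. Then
$$\|\Delta_je_T\|_\infty\lesssim2^{-js_T}\quad(j\ge j_0),\qquad\|e\|_\infty+\|\hat\phi-\phi\|_\infty\lesssim2^{-j_0\alpha}.$$
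Lemma 2 and Taylor's theorem give
$$\psi=P\hat\phi+\sum_{r=2}^m\frac1{r!}D^r\Psi(\hat q)[e,\dots,e]+O(N^{-1}).$$
Expand each $e$ over patterns and levels. The terms satisfying (11) are estimated without bias in (10), because the folds are independent. Each other term is $O(\prod_i2^{-s_{T_i}j_i})$, and together they sum to $O(N^{-\kappa}(\log N)^m)$. Also, $(P'-P)(\hat\phi-\phi)$ has standard deviation $O(N^{-1/2}2^{-j_0\alpha})$.

It remains to bound the fluctuations of the $O((\log N)^m)$ retained integrals of the form (9). Write each argument as its mean $\Delta_{j_i}e_{T_i}$ plus a centered part, and expand. Consider a term whose centered arguments form a set $J$ of size $t\ge1$. It is the integral of a kernel $F$ against $t$ independent centered empirical measures. Since $q$ is bounded, its second moment is $O(N^{-t}\int F^2)$.

The kernel of $\Delta_j$ is bounded by a constant times the product, over coordinates $v$, of $2^j1\{|y_v-x_v|\le2^{1-j}\}$. For each integration variable $v$, let $J_v=\{i\in J:v\in I_i\}$. Then
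$$|F|\lesssim2^{-j_0\alpha(r-t)}\prod_{v:J_v\ne\emptyset}F_v,\qquad F_v=\int_0^1\prod_{i\in J_v}2^{j_i}1\{|y-x_{i,v}|\le2^{1-j_i}\}\,dy .$$
Different $F_v$ have disjoint sets of arguments, and
$$\int F_v\lesssim1,\qquad\sup F_v\lesssim2^{d_v},\qquad d_v=\sum_{i\in J_v}j_i-\max_{i\in J_v}j_i .$$
Thus $\int F^2\lesssim2^{-2j_0\alpha(r-t)}2^{\sum_vd_v}$. If $t=1$, all $d_v$ vanish and $r-t\ge1$, so the second moment is $O(N^{-1}2^{-2j_0\alpha})$.

If $t\ge2$, relabel $J$ so that $j_1\ge\dots\ge j_t$, and put $j_{t+1}=0$ and $E_1=0$. Summation by parts, Lemma 7 and (11) give
$$\sum_vd_v=\sum_{u=1}^tE_u(j_u-j_{u+1})\le\Big(\frac t\kappa-2\Big)\sum_{i=1}^ts_{T_i}j_i\le(t-2\kappa)\log_2N .$$
The second moment is therefore $O(N^{-2\kappa})$. Minkowski's inequality completes the proof. □

Clipping cannot increase the error, and it makes the exceptional event negligible. Lemma 8 thus proves Theorem 1(c). If $\kappa>1/2$, its bound is $o(N^{-1/2})$, and clipping is inactive with probability tending to one. Since $(P'-P_N)\phi=o_P(N^{-1/2})$, this proves Theorem 1(a) for $\beta\ge\alpha$.

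## 6 Lower Bounds

Let $\psi=E[L_1]$ and $g(l_1)=l_1-\frac12$, so that $\psi-\frac12=\sum_S\int g\,p_S$. We perturb the law with $f=2^{-k}$ and all other $w_T=1$. We allow a Poisson$(2N)$ number of rows. There are then at least $N$ rows with probability tending to one, and disjoint regions of the observation space yield independent data.

Each construction has disjoint regions $e$, with signs $\sigma_e\in\{\pm1\}$, and produces laws in $\mathcal P(\alpha,\beta)$. The observed density is $2^{-k}$ outside the regions. Inside $e$ it depends only on $\sigma_e$, and possibly on auxiliary randomness drawn independently for each region. Let $Q_{e,\pm}$ be the density of the data in $e$ given $\sigma_e=\pm1$, and put
$$\nu_e=\int\frac{(Q_{e,+}-Q_{e,-})^2}{2(Q_{e,+}+Q_{e,-})}.$$
Let $\pi_0$ be the prior with independent uniform signs.

**Lemma 9** *Suppose a prior $\pi_1$ satisfies*
$$\chi^2:=\sum_{F\ne\emptyset}\Big(E_{\pi_1}\prod_{e\in F}\sigma_e\Big)^2\prod_{e\in F}\nu_e\le\frac14,$$
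*where $F$ ranges over sets of regions. Suppose that, with probability tending to one, $\psi-\frac12\ge D$ under $\pi_1$ and $\psi-\frac12\le D/2$ under $\pi_0$. Then $\mathcal R_N\gtrsim D$.*

*Proof:* Under the $\pi_0$ mixture, the variables $\theta_e=(Q_{e,+}-Q_{e,-})/(Q_{e,+}+Q_{e,-})$ are independent, with mean zero and second moment $\nu_e$. The likelihood ratio of the two mixtures is $E_{\pi_1}\prod_e(1+\sigma_e\theta_e)$. Its variance is $\chi^2$, so the total variation distance is at most $1/4$. The test that compares an estimator with $\frac12+\frac34D$ therefore has error probabilities summing to at least $3/4$. Markov's inequality gives the result. □

Suppose a region has measure $O(p)$ and density $2^{-k}(1+\sigma_eu)$, for a fixed function $|u|\le\delta\le\frac12$. Then
$$\nu_e\lesssim Np\delta^2.\tag{12}$$
Indeed, $\nu_e\le\int(\sqrt{Q_{e,+}}-\sqrt{Q_{e,-}})^2$, and for Poisson processes this is at most the same expression for their intensities.

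Fix a smooth function $h$ supported in $(0,1)$ and symmetric about $\frac12$, with $|h|\le1$, $\int h=0$ and $\int h^3>0$. For a cell $c$ of side $1/M$, let $h_c$ be the product of rescaled copies of $h$ in its coordinates. Put $\delta=c_1M^{-\alpha}$ and $\tau=c_1M^{-\beta}$. A small constant $c_1$ ensures the required Hölder bounds in all constructions. Factors not mentioned keep their base values.

**Lemma 10** *$\mathcal R_N\gtrsim N^{-\kappa_1}$ and $\mathcal R_N\gtrsim N^{-\kappa_2}$.*

*Proof:* The first construction adapts the MAR argument of [15]. Over the $K=M^{k-1}$ cells of $l_{-\{1\}}$, set
$$w_{\{1\}}=1+\delta\sum_c\sigma_ch_c,\qquad f=2^{-k}\Big(1+\tau g\sum_c\sigma'_ch_c\Big).$$
Then $q_\emptyset=f$ and $q_{\{1\}}=2^{-k}w_{\{1\}}$. Every other $q_S$ equals $2^{-k}$, as one sees by integrating over $l_1$ first if $1\in S$, and then using $\int h=0$. In particular the total mass is one. Each cell gives two regions, one per pattern.

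Direct integration shows that $\psi-\frac12$ is a positive constant times $\delta\tau K^{-1}\sum_c\sigma_c\sigma_c'$. This is $o_P(\delta\tau)$ under $\pi_0$. Under $\pi_1$, let the $\sigma_c$ be independent and uniform, and let $\sigma'_c=\sigma_c$. Then $D\asymp\delta\tau$. Only unions of pairs of regions with a common cell contribute to $\chi^2$, so (12) gives
$$1+\chi^2\le\exp(CN^2\delta^2\tau^2/K).$$
Taking $M$ to be a large multiple of $N^{2/(k-1+2\alpha+2\beta)}$ proves the first bound.

For the second, use the $K=M^{k-2}$ cells of $l_{-\{1,2\}}$, and set
$$w_{\{1\}}=1+\delta\sum_c\sigma_ch_c,\qquad w_{\{2\}}=1+\delta g\sum_c\sigma'_ch_c .$$
Now $q_{\{1\}}=q_{\{1,2\}}=2^{-k}w_{\{1\}}$ and $q_{\{2\}}=2^{-k}w_{\{2\}}$, while all other $q_S$ equal $2^{-k}$. The region of $\sigma_c$ consists of patterns $\{1\}$ and $\{1,2\}$ over $c$, and that of $\sigma'_c$ consists of pattern $\{2\}$ over $c$. Only sets $S\supseteq\{1,2\}$ contribute to $\psi-\frac12$, which is a positive constant times $\delta^2K^{-1}\sum_c\sigma_c\sigma'_c$. The same argument applies, with $\tau$ replaced by $\delta$ and with $M$ a large multiple of $N^{2/(k-2+4\alpha)}$. □

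The next construction hides a signal in the triangles formed by three factors. Its second moment is controlled by counting cycles, an idea familiar from the planted partition model [11].

**Lemma 11** *$\mathcal R_N\gtrsim N^{-\kappa_3}$.*

*Proof:* Let $z=l_{-\{1,2,3\}}$. It has $M^{k-3}$ cells $c$; if $k=3$, there is one cell and $h_c=1$. For each $c$, form a complete tripartite graph whose vertices are the $M$ grid intervals of each of $l_1,l_2,l_3$. The edges of these graphs that avoid part $i$ correspond to the cells $e$ of $l_{-\{i\}}$. For $i=1,2,3$, set
$$w_{\{i\}}=1+u_i,\qquad u_i=\delta g_i\sum_e\sigma_eh_e(l_{-\{i\}}),\qquad g_1=g_3=1,\quad g_2=g .$$
Each $u_i$ integrates to zero in each of its arguments. For $u_2$ and $l_1$, this uses the symmetry of $h$ and the linearity of $g$. Consequently
$$\int w_{\{1\}}w_{\{2\}}w_{\{3\}}\,dl_1dl_2dl_3=1+\delta^3\sum_ct_ch_c(z)^3,\qquad|t_c|\le1 .$$
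Let $w_{\{1,2,3\}}$ be the reciprocal of this function. It satisfies the Hölder bound and equals $1+O(\delta^3)$. Then $q_{\{i\}}=2^{-k}w_{\{i\}}$ for $i\le3$, and all other $q_S$ equal $2^{-k}$. The regions are the edges, and (12) gives $\nu_e\le\nu:=CN\delta^2M^{1-k}$.

In $\sum_S\int g\,p_S$, terms containing no $u_i$ vanish on integrating over $l_1$. Terms containing one or two of them vanish on integrating over $l_2$ or $l_3$. Hence
$$\psi-\tfrac12=\tfrac18\int g\,u_1u_2u_3\,dl+O(\delta^6).$$
The integral is a sum over the $M^k$ triangles of the product of their three edge signs, times nonnegative coefficients. These coefficients are $O(\delta^3M^{-k})$, and their sum is of order $\delta^3$. Under $\pi_0$ the sign products are orthonormal, so $\psi-\frac12=o_P(\delta^3)$.

Under $\pi_1$, give the vertices independent uniform signs, and let each edge sign be the product of the signs of its endpoints. Every triangle then has product one, so $D\asymp\delta^3$. The expectation of $\prod_{e\in F}\sigma_e$ is one if all degrees in $F$ are even, and zero otherwise. Every such $F$ is an edge-disjoint union of cycles. Thus
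$$1+\chi^2\le\prod_{\text{cycles}}\big(1+\nu^{\text{length}}\big)\le\exp\Big\{M^{k-3}\sum_{\ell\ge3}(3M\nu)^\ell\Big\}.$$
We have $M^{k-3}(M\nu)^3\lesssim N^3M^{-(2k-3+6\alpha)}$. Taking $M$ to be a large multiple of $N^{3/(2k-3+6\alpha)}$ makes this quantity, and hence also $M\nu$, small. Lemma 9 applies with $D\asymp N^{-\kappa_3}$. □

Lemmas 10 and 11 prove Theorem 1(b). When $\beta=0$, the roughness of $f$ allows us to match any fixed number of moments, a device used in [8].

**Lemma 12** *If $\beta=0$, then $\mathcal R_N\gtrsim N^{-(1+\eta)\alpha/(k-1)}$ for every $\eta>0$.*

*Proof:* Use $K=M^{k-1}\asymp N^{1+\eta}$ cells of $l_{-\{1\}}$, and fix an integer $m>(1+\eta)/\eta$. Form $\tilde h_c$ as before from the function $x\mapsto h(2x)$. Form $r_c$ in the same way from the function equal to $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1]$. Both integrate to zero in every coordinate, and $r_c\tilde h_c=\tilde h_c$.

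Independently for each cell, draw $mt_c\sim\mathrm{Binomial}(m,\frac12)$. Then draw signs $\xi_c,\xi'_c$, each with conditional mean zero, such that
$$E[\xi_c\xi'_c\mid t_c,\sigma_c]=\frac{\sigma_c(-1)^{mt_c}}{1+t_c/2}.$$
Set
$$w_{\{1\}}=1+\delta\sum_c\xi_c\tilde h_c,\qquad f=2^{-k}\Big\{1+\tfrac12\sum_c\big(t_cr_c+g\,\xi'_c\tilde h_c\big)\Big\}.$$
On cell $c$,
$$q_{\{1\}}=2^{-k}\{1+t_cr_c/2+\delta\xi_c(1+t_c/2)\tilde h_c\}.$$
All $q_S$ other than $q_\emptyset$ and $q_{\{1\}}$ equal $2^{-k}$. Region $c$ consists of these two patterns over $c$, and it has fixed probability $2^{1-k}/K$.

Consider the product of the densities of $n$ observations in this region, reduced using $\xi_c^2=\xi_c'^2=1$. Only the $\xi_c\xi'_c$ term has an expectation that depends on $\sigma_c$. It is absent if $n<2$. Otherwise its coefficient is $1+t_c/2$ times a polynomial in $t_c$ of degree at most $n-2$. Since $\sum_j(-1)^j\binom mjj^a=0$ for $0\le a<m$, its expectation vanishes whenever $n\le m+1$. Thus $\nu_c$ is at most the probability of $m+2$ or more observations in the region, which is at most $(2N/K)^{m+2}$.

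Let $\pi_1$ set every $\sigma_c=1$. Then $1+\chi^2\le\exp\{K(2N/K)^{m+2}\}\to1$. Finally, $\psi-\frac12$ is a positive constant times $\delta K^{-1}\sum_c\xi_c\xi'_c$, and
$$E[\xi_c\xi'_c\mid\sigma_c]=\sigma_c\,2^{-m}\int_0^1\big(1-y^{1/(2m)}\big)^m\,dy .$$
The integral is positive, so by the law of large numbers Lemma 9 applies with $D\asymp\delta$. □

This completes the proof of Theorem 1. The constructions also give a precise obstruction to double robustness, which applies to all estimators and supports the remark in [10].

**Corollary 2** *Let $k\ge3$, and suppose it is known that $f=2^{-k}$. The minimax risk for $E[L_1]$ is still at least a constant times $N^{-\min(\kappa_2,\kappa_3)}$. If no smoothness is imposed on the mechanism, no estimator is uniformly consistent.*

*Proof:* The constructions for $\kappa_2$ and $\kappa_3$ leave $f$ unchanged. The one for $\kappa_2$ remains valid at $\alpha=0$, where $D$ is a positive constant. □

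With two variables, only the first condition of the threshold remains.

**Corollary 3** *Let $k=2$ and $\alpha>0$. The conclusion of Theorem 1(a) holds if $\alpha+\beta>\frac12$. The root-$N$ rate is unattainable for $E[L_1]$ if $\alpha+\beta<\frac12$.*

*Proof:* Section 4 and the first construction of Lemma 10 apply unchanged. In Section 5, two distinct lists now share at most one variable, and none unless one of them is full. Summing over pairs gives $E_u\le(u-1)\sum_is_{T_i}/(\alpha+\beta)$. If $\alpha+\beta>\frac12$, the inequality of Lemma 7 therefore holds for all $u\le m$ with $\kappa$ replaced by a number slightly above $\frac12$. Lemma 8 applies with that number in (11). □

## 7 Conclusions

We have shown that functions of the full data law can be estimated efficiently under no self-censoring without a parametric model, and we have located the smoothness threshold at which this stops being possible. One part of the threshold resembles the MAR case. The other comes from interactions within the missingness mechanism, and persists when the law of the complete cases is known. If the mechanism has smoothness above $(k-1)/2$, reweighting the complete cases is efficient with no smoothness of the data law.

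Our results concern fixed $k$ and densities bounded above and below on a cube, a condition that the parametric result of [17] does not need. The estimators are tuned using $\alpha$ and $\beta$, and we have not studied them in finite samples. Two questions about rates remain open: whether the exact root-$N$ rate holds on the boundary $\kappa=\frac12$, and the exact exponent below the threshold when $0<\beta<\alpha$, which Theorem 1 places between $(\alpha+\beta)/(k-1)$ and $\kappa$.
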